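# The Sample Complexity of Training OOD Detectors on Wild Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-distribution (OOD) detector can be trained from clean in-distribution (ID) data together with unlabeled wild data, of which an unknown fraction $\pi$ is OOD. Katz-Samuels et al. (2022) showed that constrained optimization reaches excess miss rate $\epsilon$ with order $(\pi\epsilon)^{-2}$ samples of each kind. Their guarantee needs an assumption on the optimal detector, allows the false-alarm budget $\alpha$ to be exceeded, and has no matching lower bound. We determine the sample complexity of this problem up to universal constants, jointly in $\pi$, $\alpha$, the accuracy, the confidence, the permitted overshoot and the pseudo-dimension. A calibrated form of their objective attains the optimum without their assumption and without knowing $\pi$. For example, when $\alpha=\pi$, both sample sizes fall from order $\pi^{-2}$ to order $\pi^{-1}\log(1/\pi)$, with no overshoot. For small $\epsilon$, we also determine the sample complexity of learners that may combine many networks.

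## 1 Introduction

A deployed classifier receives inputs from classes it was never trained on, and it should flag them. Deployment also supplies data for this task, in the form of an unlabeled mixture of ID and OOD inputs. Building on Blanchard et al. (2010), Katz-Samuels et al. (2022) proposed WOODS, which flags as much of this wild data as possible while constraining the false-alarm rate and the classification loss on ID data. Their Proposition 3.1 bounds the excess miss rate by $\pi^{-1}$ times a global Rademacher term.

This guarantee leaves two issues open. First, it does not say how much data the problem really requires. The bound ignores the false-alarm budget, and it charges the same price to the ID sample and the wild sample. Second, it assumes that the best detector spends its whole budget and is unaffected by the classification constraint. This excludes any real competition between the two tasks for shared parameters.

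> We give matching upper and lower bounds on the numbers of ID and wild samples needed to train an OOD detector. The upper bound holds for all distributions for which the problem is feasible.

Our method brings every candidate detector to the same empirical false-alarm rate before comparing candidates on wild data. The ID part of the wild sample then contributes only the fluctuation of a rare event. We show that the size of this fluctuation, including its logarithmic factors, is also an obstacle for every competing method. Our **key contributions** are:

- We prove a Rademacher bound that recovers the WOODS rates without the assumption above. It covers any number of classes and can keep the false-alarm rate at most $\alpha$ (Theorem 3.2).
- As our main result, we determine both sample sizes up to universal constants for learners that deploy one network (Theorems 4.1 and 4.2).
- We do the same for unrestricted learners when no overshoot is allowed and $\epsilon\le\log^{-3}(1/\alpha)$ (Theorem 4.3).

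## 2 Problem Setup

**Labeled ID Data.** We observe $n$ i.i.d. pairs $(x_i,y_i)\in\mathcal X\times\{1,\dots,K\}$ with input marginal $P=\mathbb P_{\rm in}$. A parameter $\theta\in\Theta$ defines a classifier $f_\theta$ with risk $L(\theta)=\mathbb E\,\mathcal L_{\rm cls}(f_\theta(x),y)$. The loss takes values in $[0,B]$.

**Unlabeled Wild Data.** Independently, we observe $m$ i.i.d. points $\tilde x_i$ from
$$W=(1-\pi)P+\pi Q,$$
where $Q=\mathbb P_{\rm out}$ and $\pi\in(0,1]$ are unknown. We write $\mu h=\mathbb E_{x\sim\mu}h(x)$, and $\hat P,\hat W,\hat L$ for empirical averages. Logarithms are natural, and the usual measurability conditions are assumed.

**OOD Detectors.** A detector is a function $\psi:\mathcal X\to[0,1]$, read as the probability of declaring an input OOD. Its *level* is $P\psi$, its *power* is $Q\psi$, and its *miss rate* is $R(\psi)=1-Q\psi$. Each $\theta$ defines a detector $\phi_\theta$, and $\Phi=\{\phi_\theta:\theta\in\Theta\}$. For a score $g_\theta$, the choice $\phi_\theta=\sigma(g_\theta)$ gives the sigmoid losses of WOODS. The choice $\phi_\theta=\mathbf 1\{g_\theta>0\}$ gives the 0/1 losses.

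**Goal.** Fix $\alpha\in(0,1)$ and $\tau$. Call $\theta$ *feasible* if $P\phi_\theta\le\alpha$ and $L(\theta)\le\tau$. We suppose that a feasible $\theta$ exists, and compete with
$$\mathrm{opt}=\inf\{R(\phi_\theta):\theta\text{ feasible}\}.$$

**The Existing Guarantee.** Let $\epsilon_k$ be $\sqrt{2\log(6/\delta)/k}$ plus twice the largest $k$-sample Rademacher complexity of $\{f_\theta\}$ and $\{g_\theta\}$ under the sampling distributions. For $K=2$, Katz-Samuels et al. bound the excess miss rate by $O((\epsilon_n+\epsilon_m)/\pi)$ and both constraint violations by $O(\epsilon_n)$. They assume what we call *saturation*: some minimizer of the miss rate under the level constraint alone has level exactly $\alpha$ and also satisfies $L\le\tau$.

## 3 Method: Constrained Optimization at a Common Level

In this section, we define our objective (Section 3.1) and give its guarantee for general classes (Section 3.2). All proofs are in the Appendix.

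### 3.1 Learning Objective

WOODS maximizes $W\phi=(1-\pi)P\phi+\pi Q\phi$, which rewards false alarms as well as power. Without saturation this can be fatal, and no other rule for selecting from $\Phi$ repairs it.

**Proposition 3.1.** *For every $\alpha\in(0,1)$ there is a class of two detectors with the following properties.*

1. *For some $P,Q,\pi$ with $\mathrm{opt}=0$, the population WOODS solution has miss rate $1$.*
2. *For any $n,m$, every learner that is not told $\pi$ and returns a member of the class has, on some instance, excess miss rate at least $\alpha/2$ with probability at least $1/2$.*

We therefore mix each detector with a constant one. Reaching a prescribed level by randomization is classical, and Blanchard et al. (2010) already remark that randomized mixtures restore their version of saturation. We mix separately for each $\theta$, which leaves $f_\theta$ untouched.

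**Calibration.** Fix tolerances $\rho,\xi>0$ and a permitted overshoot $\gamma\ge0$. Put $\beta=\alpha+\min\{\gamma-\rho,\rho\}$ and $\hat p_\theta=\hat P\phi_\theta$, and define
$$
\psi_\theta=\begin{cases}1-\dfrac{1-\beta}{1-\hat p_\theta}\,(1-\phi_\theta),&\hat p_\theta\le\beta,\\[2mm] \dfrac{\beta}{\hat p_\theta}\,\phi_\theta,&\hat p_\theta>\beta.\end{cases}\tag{1}
$$
We suppose $0<\beta<1$. Otherwise the constant detector $0$ (if $\beta\le0$) or $1$ (if $\beta\ge1$) already satisfies the detection bounds below.

**Our Algorithm.** Calibrated WOODS, or C-WOODS, solves
$$
\hat\theta\in\arg\max_\theta\ \hat W\psi_\theta\qquad\text{s.t.}\quad \hat p_\theta\le\alpha+\rho,\quad\hat L(\theta)\le\tau+\xi,\tag{2}
$$
and returns $f_{\hat\theta}$ and $\hat\psi=\psi_{\hat\theta}$. The constraints are those of WOODS. In the sigmoid case, $\hat\psi$ is the sigmoid of an increasing transformation of $g_{\hat\theta}$. We take the maximum to be attained; an optimization error $\zeta$ adds $\zeta/\pi$ to the miss-rate bounds.

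### 3.2 Guarantee for General Classes

Let $\mathfrak R_k(\mathcal F,\mu)=\mathbb E\sup_{h\in\mathcal F}\frac1k\sum_{i\le k}\varsigma_ih(x_i)$, where $x_i\sim\mu$ and the $\varsigma_i$ are independent uniform signs. Put $r=\alpha+2\rho$ and $t=\log(6/\delta)$, and define
$$\Phi(r)=\{b\phi_\theta:\ \theta\in\Theta,\ 0\le b\le1,\ bP\phi_\theta\le r\},$$
$$e_k(\mu,s)=4\mathfrak R_k(\Phi(r),\mu)+\sqrt{2\min\{s,1\}\,t/k}+2t/k.$$
Let $\mathfrak R_n^{\rm cls}$ be the Rademacher complexity of the classification losses.

**Theorem 3.2.** *Suppose $\rho\ge e_n(P,r)$ and $\xi\ge2\mathfrak R^{\rm cls}_n+B\sqrt{t/(2n)}$. Let $\omega=e_m(W,r+\pi)$. With probability at least $1-\delta$,*

1. $R(\hat\psi)\le\mathrm{opt}+\dfrac{2\omega+2(1-\pi)\rho}{\pi}+\dfrac{(2\rho-\gamma)_+}{\alpha+\rho}$,
2. $P\hat\psi\le\alpha+\gamma$, *and*
3. $L(\hat\theta)\le\tau+2\xi$.

For sigmoid detectors, $e_k\le5\epsilon_k$ whenever $\epsilon_k\le1$ (Appendix A). Taking $\rho=5\epsilon_n$ and $\gamma=2\rho$ therefore gives the detection rates of WOODS without saturation. For $K=2$ and a bounded Lipschitz loss, which the concentration step of the original proof also requires, we may take $\xi=O(\epsilon_n)$. Since only detectors of small level enter $e_k$, the bound can be much smaller than the original one.

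## 4 Optimal Sample Complexity

In this section, we find the best possible bound for classes of finite dimension. Let $\Phi$ have pseudo-dimension at most $d\ge1$. This means that the sets $\{(x,u)\in\mathcal X\times[0,1]:u<\phi(x)\}$, $\phi\in\Phi$, have VC dimension at most $d$. Throughout,
$$0<\alpha\le\tfrac18,\qquad0<\epsilon\le\tfrac1{64},\qquad0<\delta\le\tfrac1{20},\qquad0\le\gamma\le\min\{\epsilon,\tfrac{\alpha}{16}\},$$
and $\pi\in(0,1]$ is arbitrary. The letters $c,C,C_0$ denote universal positive constants, and $c,C$ may change between occurrences. Define
$$D=d\log\tfrac1\alpha+\log\tfrac1\delta,\qquad D_0=d+\log\tfrac1\delta,$$
$$
n^*=\frac{\alpha D}{\min\{\pi\epsilon,\ \gamma+\alpha\epsilon\}^2},\qquad
m^*=\frac{D}{\pi\epsilon\log(1+\pi\epsilon/\alpha)}+\frac{D_0}{\pi\epsilon^2}.
$$

A learner is *accurate* if, for all data distributions with the given $\pi$, its output satisfies $R(\hat\psi)\le\mathrm{opt}+\epsilon$ and $P\hat\psi\le\alpha+\gamma$ with probability at least $1-\delta$.

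### 4.1 Single-network Learners

A *single-network* learner returns $T\circ\phi_{\hat\theta}$, where both $\hat\theta$ and the map $T:[0,1]\to[0,1]$ may depend arbitrarily on the data. This is the setting in which detection and classification share parameters. It includes WOODS, C-WOODS and any rethresholding of their outputs.

**Theorem 4.1 (Upper bound).** *Run C-WOODS with $\rho=C_0\sqrt{\alpha D/n}$ and with $\xi$ as in Theorem 3.2. If $n\ge Cn^*$ and $m\ge Cm^*$, then with probability at least $1-\delta$,*
$$R(\hat\psi)\le\mathrm{opt}+\epsilon,\qquad P\hat\psi\le\alpha+\gamma,\qquad L(\hat\theta)\le\tau+2\xi.$$

The algorithm uses neither $\pi$ nor $\epsilon$. The next bounds hold even if $\pi$ is known and the classification constraint is vacuous. Each holds however large the other sample is.

**Theorem 4.2 (Lower bound).**

1. *There is a binary class $\Phi_{d,\alpha}$ of VC dimension $d$ on which every accurate single-network learner needs $n\ge cn^*$ and $m\ge cm^*$.*
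2. *Let $\gamma=0$. On every binary class of VC dimension $d\ge3$, every accurate learner of any form needs $n\ge cn^*/\log(1/\alpha)$ and $m\ge cm^*/\log(1/\alpha)$.*

The second term of $m^*$ is the cost of collecting enough OOD points. The first is the cost of finding them among the wild ID points. It has order $\alpha D/(\pi\epsilon)^2$ when $\pi\epsilon\le\alpha$, and is governed by Poisson tails beyond that point. The two branches of $n^*$ are the costs of ranking candidates and of certifying their level.

### 4.2 Unrestricted Learners

A learner that may return any detector can train its classifier separately, so we drop the classification constraint. Such a learner saves exactly one logarithm, in the term that does not involve $\pi$.

**Theorem 4.3.** *Let $\gamma=0$ and $\epsilon\le\log^{-3}(1/\alpha)$, and put*
$$n^\circ=\frac{\alpha D}{\pi^2\epsilon^2}+\frac{D_0}{\alpha\epsilon^2}.$$
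*Every class of pseudo-dimension at most $d$ has an accurate learner using $Cn^\circ$ ID samples and $Cm^*$ wild samples. On $\Phi_{d,\alpha}$, every accurate learner needs $n\ge cn^\circ$ and $m\ge cm^*$.*

For $\alpha\ge e^{-4}$, which includes the customary $\alpha=0.05$, the condition on $\epsilon$ follows from $\epsilon\le1/64$.

| Method | Needs saturation | Level | ID samples | Wild samples |
|---|---|---|---|---|
| WOODS | yes | $\alpha+O(\pi\epsilon)$ | $\frac{D_0}{\pi^2\epsilon^2}$ | $\frac{D_0}{\pi^2\epsilon^2}$ |
| C-WOODS, $\gamma=\pi\epsilon$ | no | $\alpha+\pi\epsilon$ | $\frac{\alpha D}{\pi^2\epsilon^2}$ | $\frac{\alpha D+\pi D_0}{\pi^2\epsilon^2}$ |
| C-WOODS, $\gamma=0$ | no | $\alpha$ | $\frac{\alpha D}{\pi^2\epsilon^2}+\frac{D}{\alpha\epsilon^2}$ | $\frac{\alpha D+\pi D_0}{\pi^2\epsilon^2}$ |
| Theorem 4.3 | no | $\alpha$ | $\frac{\alpha D}{\pi^2\epsilon^2}+\frac{D_0}{\alpha\epsilon^2}$ | $\frac{\alpha D+\pi D_0}{\pi^2\epsilon^2}$ |

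*Table 1. Sample sizes, up to constants, when $\pi\epsilon\le\alpha/16$. The first row takes $\epsilon_k\asymp\sqrt{D_0/k}$. Each other row is optimal for its type of learner.*

## 5 Related Work

**OOD Detection with Wild Data.** Our formulation is that of Katz-Samuels et al. (2022). Du et al. (2024) later analyzed a method that filters candidate outliers by their gradients and then trains on them. Their bound requires a discrepancy condition between the wild and ID distributions, and has bias terms that depend on the optimal ID risk. Our bounds need no separation and tend to zero for all distributions.

**Novelty Detection.** The closest statistical work is Blanchard et al. (2010). The reduction from $Q$ to $W$, the factor $\pi^{-1}$ and the saturation condition originate there. Their estimator of $\pi$ also uses a ratio of acceptance rates, as the first case of (1) does. Liu et al. (2018) guarantee a detection rate for a fixed score, given a bound on $\pi$. Marandon et al. (2022) control the false discovery rate and analyze the power of a constrained empirical risk minimizer. Coudray et al. (2022) and Mansouri and Ben-David (2025) prove upper and lower bounds for positive-unlabeled learning, where the target is the overall classification error. We know of no earlier matching bounds for the level-constrained problem in terms of $\pi$ and $\alpha$.

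**Neyman–Pearson Classification.** This is the case $\pi=1$. Rigollet and Tong (2011) respect the level by tightening a convexified empirical constraint. Kalan and Kpotufe (2024) find distribution-free rates in the size of the alternative sample, up to logarithms. Our focus is the cost of contamination.

**Learning Theory.** We use the inequalities of Li et al. (2001) and Bartlett et al. (2005), and the star-hull localization used by the latter. Lemma E.3 uses symmetrization with a large ghost sample, as in Komlós et al. (1992). Lemma C.1 is a variant of Fano's method. A logarithmic gap like that between $n^*$ and $n^\circ$ separates proper from improper learners in agnostic classification (Hanneke et al., 2024; Mathiasen et al., 2026).

## 6 Conclusion

We determined how many ID and wild samples are needed to train an OOD detector, and showed that a calibrated WOODS objective is optimal among single-network learners. Like the original guarantee, our results concern global optimizers and a test OOD distribution equal to $Q$. For unrestricted learners, the exact sample complexity with $\gamma>0$ or $\epsilon>\log^{-3}(1/\alpha)$ is not settled here.

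## Appendix A: Proofs for Section 3

We start with a deterministic lemma. The concentration tools are collected in Appendix E. Write $p_\theta=P\phi_\theta$, and define three events:

- $\Sigma_1$: $|\hat p_\theta-p_\theta|\le\rho$ for all $\theta$ with $\min\{p_\theta,\hat p_\theta\}\le\alpha+\rho$.
- $\Sigma_2$: $|\hat W\phi_\theta-W\phi_\theta|\le\omega$ for all $\theta$ with $p_\theta\le\alpha+2\rho$.
- $\Sigma_3$: $|\hat L(\theta)-L(\theta)|\le\xi$ for all $\theta$.

**Lemma A.1.** *For any $\rho,\omega,\xi$, the three conclusions of Theorem 3.2 hold on $\Sigma_1\cap\Sigma_2\cap\Sigma_3$.*

*Proof.* Call $\theta$ a candidate if it satisfies the constraints in (2). By $\Sigma_1$ and $\Sigma_3$, every feasible $\theta$ is a candidate. Moreover, every candidate has $p_\theta\le\alpha+2\rho$ and $L(\theta)\le\tau+2\xi$. This proves claim 3.

By (1), $\psi_\theta$ is a $[0,1]$-valued affine function of $\phi_\theta$ with slope in $(0,1]$, and $\hat P\psi_\theta=\beta$. Also $\psi_\theta\ge\phi_\theta$ in the first case of (1), and $\beta\le\alpha+\rho$. Hence every candidate satisfies
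$$|P\psi_\theta-\beta|\le\rho,\qquad|\hat W\psi_\theta-W\psi_\theta|\le\omega,\qquad\psi_\theta\ge\frac{\beta}{\alpha+\rho}\phi_\theta.$$
Claim 2 follows since $\beta+\rho\le\alpha+\gamma$. For feasible $\theta$ we have $\hat W\hat\psi\ge\hat W\psi_\theta$, so
$$\pi(Q\psi_\theta-Q\hat\psi)=(W\psi_\theta-W\hat\psi)-(1-\pi)(P\psi_\theta-P\hat\psi)\le2\omega+2(1-\pi)\rho.\tag{3}$$
Finally,
$$Q\phi_\theta-Q\psi_\theta\le1-\frac\beta{\alpha+\rho}=\frac{(2\rho-\gamma)_+}{\alpha+\rho}.$$
Combining these and optimizing over feasible $\theta$ proves claim 1. ∎

**Proof of Theorem 3.2.** Each $h\in\Phi(r)$ has $Ph^2\le\min\{r,1\}$ and $Wh^2\le\min\{r+\pi,1\}$. By Lemma E.1, with probability at least $1-4e^{-t}$, all such $h$ satisfy $|\hat Ph-Ph|<\rho$ and $|\hat Wh-Wh|\le\omega$. The second inequality gives $\Sigma_2$.

The first inequality gives $|\hat p_\theta-p_\theta|\le\rho$ when $p_\theta\le r$. When $p_\theta>r$, applying it to $(r/p_\theta)\phi_\theta$ gives $\hat p_\theta>r-\rho=\alpha+\rho$, so $\Sigma_1$ imposes nothing on $\theta$. Thus $\Sigma_1$ holds.

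Symmetrization and McDiarmid's inequality give $\Sigma_3$ with probability at least $1-2e^{-t}$. Since $6e^{-t}=\delta$, Lemma A.1 completes the proof. ∎

**Comparison of $e_k$ and $\epsilon_k$.** Let $Z_\theta=\frac1k\sum_i\varsigma_i\sigma(g_\theta(x_i))$, and fix $\theta_0$. Since $\sigma$ is $\frac14$-Lipschitz, contraction gives
$$\mathfrak R_k(\Phi(r),\mu)\le\mathbb E(\sup_\theta Z_\theta)_+\le\mathbb E\sup_\theta Z_\theta+\mathbb E|Z_{\theta_0}|\le\tfrac14\mathfrak R_k(\{g_\theta\},\mu)+k^{-1/2}.$$
If $\epsilon_k\le1$, then $2t/k\le\sqrt{2t/k}$. Also $4\le3\sqrt{2t}$. Therefore $e_k\le\mathfrak R_k(\{g_\theta\},\mu)+5\sqrt{2t/k}\le5\epsilon_k$.

**Proof of Proposition 3.1.** Write $\boldsymbol\delta_z$ for the point mass at $z$. On three points, let $P=(1-\alpha)\boldsymbol\delta_{z_0}+\alpha\boldsymbol\delta_{z_2}$ and $\phi_i=\mathbf 1_{\{z_i\}}$ for $i=1,2$. Take the classification loss to be zero, so both detectors are feasible. Let $\kappa=\alpha/4$.

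For $(\pi,Q)=(\kappa,\boldsymbol\delta_{z_1})$, we have $R(\phi_1)=0$ and $R(\phi_2)=1$. However, $W\phi_2=(1-\kappa)\alpha>\kappa=W\phi_1$. This proves claim 1.

The instance $(\pi,Q)=(1,(1-\kappa)P+\kappa\boldsymbol\delta_{z_1})$ has the same $W$. In it, $\phi_1$ has excess miss rate $(1-\kappa)\alpha-\kappa\ge\alpha/2$. The learner's output has the same law in both instances, and one of the two outputs has probability at least $1/2$. This proves claim 2. ∎

## Appendix B: Proof of Theorem 4.1

For $C$ large relative to $C_0$,
$$\rho\le\tfrac18\min\{\pi\epsilon,\gamma+\alpha\epsilon\}\le\alpha/4,$$
so $0<\beta<1$. Take $\omega=\pi\epsilon/4$. The excess miss rate in Lemma A.1 is then at most $\epsilon/2+\epsilon/4+\epsilon/4$. The event $\Sigma_3$ fails with probability at most $\delta/3$, and we show the same for the other two events.

**The ID Sample.** Apply Lemma E.2 with $\nu=\alpha$ and $\eta=\rho/(4\alpha)\le1/16$. Its sample-size condition holds for $C_0$ large. If $\min\{p_\theta,\hat p_\theta\}\le\alpha+\rho\le5\alpha/4$, we obtain
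$$|\hat p_\theta-p_\theta|\le\eta\left(\tfrac72\alpha+|\hat p_\theta-p_\theta|\right).$$
Hence $|\hat p_\theta-p_\theta|\le4\eta\alpha=\rho$, which is $\Sigma_1$.

**The Wild Sample.** Let $I_i\sim\mathrm{Bernoulli}(\pi)$ be the unobserved indicator that $\tilde x_i$ was drawn from $Q$. Let $N=\sum_iI_i$, and let $\hat Q$ be the empirical measure of these $N$ points. Then
$$|\hat W\phi-W\phi|\le\Big|\frac1m\sum_i(1-I_i)\phi(\tilde x_i)-(1-\pi)P\phi\Big|+\Big|\frac Nm-\pi\Big|+\pi|\hat Q\phi-Q\phi|.$$
We bound each term uniformly over $\phi\in\Phi$ with $P\phi\le2\alpha$, with failure probability $\delta/9$.

- The functions $(x,I)\mapsto(1-I)\phi(x)$ have pseudo-dimension at most $d$ and mean at most $2\alpha$. Since $\log(1+x/16)\ge\frac1{16}\log(1+x)$, Lemma E.3 and the first term of $m^*$ bound the first term by $\pi\epsilon/8$.
- Since $m\ge CD_0/(\pi\epsilon^2)$, the Chernoff bound makes the second term at most $\pi\epsilon/16$. In particular, $N\ge\pi m/2$.
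- Given the $I_i$, the $N$ points are i.i.d. from $Q$. Lemma E.2 with $\nu=1/2$ and $\eta=\epsilon/40$ bounds the third term by $\pi\epsilon/16$.

The three bounds sum to $\omega$, which gives $\Sigma_2$. ∎

## Appendix C: Proofs of the Lower Bounds

All the lower bounds reduce to locating one hidden cell in each row of a grid $[d]\times[M]$, where $M\ge2$. For $v\in[M]^d$, let $S_v=\{(i,v_i):i\in[d]\}$. Let $U$ and $U_v$ be the uniform distributions on the grid and on $S_v$. Put $H_M=d\log M+\log(1/\delta)$. Say that a $[0,1]$-valued function $h$ *locates* $v$ if
$$Uh\le\frac9{8M}\qquad\text{and}\qquad U_vh\ge\frac34.$$

**Lemma C.1.** *Let $a,b>0$. Let the distribution $\mu_v$ give mass $b/d$ to each cell of $S_v$ and $a/d$ to each other cell, and let it be independent of $v$ off the grid. Suppose an algorithm receives $k$ samples from $\mu_v$ and independent randomness whose law does not depend on $v$. If, for every $v$, its output locates $v$ with probability at least $1-\delta$, then*
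$$k(b-a)\log(b/a)\ge cH_M.$$

*Proof.* Fix $h$ with $Uh\le9/(8M)$, and draw $v'$ uniformly. Then $U_{v'}h$ is an average of $d$ independent $[0,1]$-valued variables, with expectation $Uh$. By Hoeffding (1963, Theorem 1),
$$\Pr_{v'}\left(U_{v'}h\ge\tfrac34\right)\le\exp\left(-d\,\mathrm{kl}(\tfrac34,\tfrac9{8M})\right)\le q:=M^{-d/10}<0.94,$$
where $\mathrm{kl}$ is the binary relative entropy. The second inequality holds because this entropy exceeds $0.07$ for $M=2$, and exceeds $\frac34\log M-0.66\ge\frac1{10}\log M$ for $M\ge3$.

Fix $v$. By averaging, there is a $v'$ that the algorithm locates with probability at most $q$ under $\mu_v$. It locates the same $v'$ with probability at least $1-\delta$ under $\mu_{v'}$. Data processing in both directions gives
$$2k(b-a)\log\frac ba\ge\mathrm{KL}(\mu_v^k\|\mu_{v'}^k)+\mathrm{KL}(\mu_{v'}^k\|\mu_v^k)\ge(1-\delta-q)\log\frac{(1-\delta)(1-q)}{\delta q}.$$
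Since $\delta\le0.05$, the right side is at least $0.01\left(\frac d{10}\log M+\log\frac{0.057}\delta\right)\ge cH_M$. ∎

**The Class.** Let $M_*=\lfloor1/(2\alpha)\rfloor\ge4$. Then $M_*^2\ge1/\alpha$, so $H_{M_*}\ge D/2$. The domain is $([d]\times[M_*])\cup\{z_0,z_1\}$, and
$$\Phi_{d,\alpha}=\{\phi_v=\mathbf 1_{S_v\cup\{z_1\}}:v\in[M_*]^d\}.$$
A shattered set contains only grid cells, at most one per row, and any column is shattered. So the VC dimension is $d$. Labels are constant and the classification loss is zero.

We use the first $M\le M_*$ columns. For $0\le\Delta\le\alpha$, let $P=P_{v,\Delta}$ give mass $\alpha/d$ to each cell of $S_v$, mass $(\alpha+\Delta)/d$ to each other cell in these columns, and the remaining mass to $z_0$. Then $P\phi_v=\alpha$. Thus, with probability at least $1-\delta$, an accurate learner's output satisfies
$$P\hat\psi\le\alpha+\gamma,\qquad Q\hat\psi\ge Q\phi_v-\epsilon.\tag{4}$$
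Neither $P_{v,0}$ nor $P_{v,\Delta}+\Delta U_v$ depends on $v$. In each instance below, one of the two samples has a law independent of $v$, and we apply Lemma C.1 to the other. Applied to the ID sample, it gives $n\Delta^2/\alpha\ge cH_M$.

**Family 1: Outliers Hidden in ID Noise.** Let $Q=\lambda U_v+(1-\lambda)P$ with $\lambda=8\epsilon$. By (4), $M\alpha\,U\hat\psi\le\alpha+\gamma$ and $\lambda(1-U_v\hat\psi)\le\epsilon+\gamma\le2\epsilon$. So $\hat\psi$ locates $v$. Here $W=(1-\pi\lambda)P+\pi\lambda U_v$.

Take $\Delta=0$, so the ID sample is uninformative. The wild sample has $a=(1-\pi\lambda)\alpha\ge\alpha/2$ and $b-a=8\pi\epsilon$. Using $\log(1+16x)\le16\log(1+x)$, we get
$$m\ge\frac{cH_M}{\pi\epsilon\log(1+\pi\epsilon/\alpha)}.\tag{5}$$
Next take $\Delta=\pi\lambda/(1-\pi\lambda)\le10\pi\epsilon$, which makes $W$ independent of $v$. This gives
$$n\ge\frac{c\alpha H_M}{\pi^2\epsilon^2}\qquad\text{if }\pi\epsilon\le\alpha/10.\tag{6}$$

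**Family 2: Nearly Tied Detectors.** Let $M=2$ and $Q=\lambda U_v+(1-\lambda)U$ with $\lambda\le1/2$. Let $x$ and $y$ be the averages of $\hat\psi$ on $S_v$ and on the other $d$ cells. Then $U\hat\psi=(x+y)/2$, and (4) gives
$$\lambda(1-x)+\tfrac{1-\lambda}2(1-x-y)\le\epsilon.\tag{7}$$

First take $\Delta=0$ and $\lambda=8\epsilon$. We claim that $x+y\le1+2\epsilon$ if $\gamma=0$ or if the learner is single-network. When $\gamma=0$, this follows from $\alpha(x+y)\le P\hat\psi\le\alpha$. For a single-network learner, write $\hat\psi=t_0+(t_1-t_0)\phi_{\hat v}$ with $t_0,t_1\in[0,1]$, and put $s=(t_1-t_0)\,|\{i:\hat v_i\le2\}|/d\le1$. Then $P\hat\psi=t_0+\alpha s$, so
$$x+y=s+2t_0\le s+2\alpha(1-s)+2\gamma\le1+2\epsilon.$$
This proves the claim. Now $U\hat\psi\le9/16$, and (7) gives $x\ge3/4$, so $\hat\psi$ locates $v$. The wild sample has $a\ge\pi/4$ and $b-a=8\pi\epsilon$. Since $(b-a)\log(b/a)\le(b-a)^2/a$,
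$$m\ge\frac{cD_0}{\pi\epsilon^2}\qquad\text{if $\gamma=0$ or the learner is single-network.}\tag{8}$$

Now suppose $\gamma=0$ and $\pi\ge\alpha$. Take $\Delta=32\alpha\epsilon$ and $\lambda=(1-\pi)\Delta/\pi\le1/2$, so that $W$ is independent of $v$. The level constraint and (7) give $32\epsilon y\le1-x-y\le4\epsilon$. Thus $y\le1/8$, $x\ge3/4$ and $U\hat\psi\le1/2$. Hence
$$n\ge\frac{cD_0}{\alpha\epsilon^2}\qquad\text{if }\gamma=0.\tag{9}$$
For $\pi<\alpha$, the bound (9) follows from (6).

**Family 3: Certifying One Network.** Suppose the learner is single-network and $\gamma+\alpha\epsilon\le\pi\epsilon$. Take
$$M=M_*,\qquad\Delta=5(\gamma+2\alpha\epsilon)\le\alpha,\qquad\lambda=(1-\pi)\Delta/\pi\le10\epsilon.$$
Let $Q=\lambda U_v+(1-\lambda)\boldsymbol\delta_{z_1}$. Then $W$ is independent of $v$, and $Q\phi_v=1$. With $\hat\psi$ written as above, (4) forces $t_1\ge1-2\epsilon$, and then
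$$(1-2\epsilon)\big(\alpha+\Delta(1-U_v\phi_{\hat v})\big)\le P\hat\psi\le\alpha+\gamma.$$
So $1-U_v\phi_{\hat v}\le1/(5(1-2\epsilon))\le1/4$. Since $U\phi_{\hat v}=1/M$, the function $\phi_{\hat v}$ locates $v$. Therefore
$$n\ge\frac{c\alpha D}{(\gamma+\alpha\epsilon)^2}.\tag{10}$$

**Proof of Theorem 4.2.** For claim 1, use $M=M_*$ in Family 1. Then (5) and (8) give $m\ge cm^*$. If $\pi\epsilon\le\gamma+\alpha\epsilon$, then $\pi\epsilon\le5\alpha/64<\alpha/10$, and (6) gives $n\ge cn^*$. Otherwise (10) gives it.

For claim 2, arrange points of a shattered set as $z_0$ and a grid with two columns and $\lfloor(d-1)/2\rfloor$ rows. For each $v$, the class has a member equal to $\mathbf 1_{S_v}$ on these points. When $\gamma=0$, Families 1 and 2 use nothing else about the class. So (5), (6), (8) and (9) hold with $cD_0$ in place of $H_M$. Use (6) if $\pi<\alpha$ and (9) otherwise, together with $D\le D_0\log(1/\alpha)$. ∎

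**Proof of the Lower Bound in Theorem 4.3.** Use $M=M_*$ in Family 1. Again (5) and (8) give $m\ge cm^*$. If $\pi\epsilon\le\alpha/10$, then (6) and (9) give $n\ge cn^\circ$. Otherwise $\alpha D/(\pi\epsilon)^2\le100D/\alpha\le100D_0/(\alpha\epsilon^2)$, and (9) suffices. ∎

The same constructions apply to sigmoid detectors with finite scores. Replace $\phi_v$ by $(1-\zeta)\phi_v+\zeta\alpha$ for an arbitrarily small $\zeta>0$. This preserves the dimension, the feasible set and the possible single-network outputs, and it changes $\mathrm{opt}$ by at most $\zeta$.

## Appendix D: Proof of the Upper Bound in Theorem 4.3

We split the domain into layers on which feasible detectors have geometrically decreasing power. Their level can then be estimated more coarsely on later layers.

Attach an independent uniform variable $u\in[0,1]$ to each input, and replace $\phi$ by the set $\{(x,u):u<\phi(x)\}$. This preserves level and power. Averaging the final detector over $u$ returns a detector on $\mathcal X$. We may thus assume that $P$ is atomless and that the class consists of sets $S$, with VC dimension at most $d$. Put
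$$\ell=\log(1/\alpha),\qquad J=\lceil\tfrac32\log_2\ell\rceil,\qquad k=2^{J-1}.$$
Then $\ell^{3/2}/2\le k\le\ell^{3/2}$, so $k^2\epsilon\le1$ and $k\alpha\le1$. Each step below uses fresh samples and fails with probability at most $\delta/3$, given that the earlier steps succeeded.

**Step 1: Building the Layers.** Let $V_0=\emptyset$. For $i=1,\dots,k$, run C-WOODS on the class $\{S\setminus V_{i-1}\}$ with fresh samples, $\gamma=0$, accuracy $\epsilon'=k\epsilon/64\le1/(64k)$ and failure probability $\delta/(3k)$. Let $T_i$ be the selected set, and put $V_i=V_{i-1}\cup T_i$.

We first count samples. Since $\log(3k)\le C\ell$, the smaller failure probability changes $D$ by a constant factor. The ID cost is therefore at most $Ck(\epsilon/\epsilon')^2n^*\le Cn^*/\ell\le Cn^\circ$. Summed over the $k$ runs, the first term of $m^*$ is multiplied by at most $Ck\epsilon/\epsilon'\le C$. The second is multiplied by at most $Ck\log(3k)(\epsilon/\epsilon')^2\le C$. So the wild cost is at most $Cm^*$.

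By Theorem 4.1 and its proof, $P(T_i)\le2\alpha$. The calibrated detector is at most $\mathbf 1_{T_i}+\alpha$, so every feasible $S$ satisfies
$$Q(T_i)\ge Q(S\setminus V_{i-1})-\epsilon'-\alpha.$$
The sets $T_i$ are disjoint. Summing the first $i$ inequalities gives $Q(S\setminus V_i)\le1/i+\epsilon'+\alpha\le3/i$.

Let $A_0=V_1$, let $A_j=V_{2^j}\setminus V_{2^{j-1}}$ for $0<j<J$, and let $A_J$ be the complement of $V_k$. These sets partition the domain, and
$$P(A_j)\le2^{j+1}\alpha\quad(j<J),\qquad Q(S\cap A_j)\le6\cdot2^{-j}\quad(j\le J,\ S\text{ feasible}).\tag{11}$$

**Step 2: Certifying the Level.** Put $\eta_j=2^j\epsilon/(100(j+1)^2)\le1/2$ and $\nu_j=2^{-j}\alpha$. We claim that $n_1\ge CD_0/(\alpha\epsilon^2)$ ID samples ensure
$$|\hat P(S\cap A_j)-P(S\cap A_j)|\le\eta_j\big(P(S\cap A_j)+\nu_j\big)\quad\text{for all }S,j.\tag{12}$$
For the analysis, enlarge $A_j$ to a set of mass $u_j$, where $u_j=\min\{1,2^{j+1}\alpha\}$ for $j<J$ and $u_J=1$. The Chernoff bound puts the number of samples in this set within a factor $1\pm\eta_j/3$ of $n_1u_j$. Apply Lemma E.2 to the conditional distribution on this set, with parameters $\eta_j/10$ and $\nu_j/u_j\le1/2$. It estimates the conditional probability $q$ of each $S\cap A_j$ to within $\frac{\eta_j}3(q+\nu_j/u_j)$. These two bounds imply (12). They hold with failure probability $2^{-j-3}\delta$ once
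$$n_1\ge C\,\frac{(j+1)^4}{2^j}\cdot\frac{d\log(u_j/\nu_j)+j+\log(1/\delta)}{\alpha\epsilon^2}.$$
For $j<J$ we have $\log(u_j/\nu_j)\le2j+1$. For $j=J$ it is at most $\ell+J\le2^{2J/3}+J$. In both cases the right side is at most $CD_0/(\alpha\epsilon^2)$, which proves the claim.

Let $w=\sum_j(1-\eta_j)\mathbf 1_{A_j}$ and $\kappa=\epsilon/50$. Since $\sum_j\eta_j\nu_j\le\kappa\alpha$, summing (12) over the layers gives
$$\hat P(w\mathbf 1_S)\le P(S)+\kappa\alpha,\qquad P(w^2\mathbf 1_S)\le\hat P(w\mathbf 1_S)+\kappa\alpha.$$
Define
$$\Phi'=\Big\{\frac{w^2\mathbf 1_S}{1+2\kappa}:\ \hat P(w\mathbf 1_S)\le(1+\kappa)\alpha\Big\}.$$
Every member of $\Phi'$ has level at most $\alpha$. Every feasible $S$ contributes a member, whose power falls short of $Q(S)$ by at most
$$2\kappa+\sum_j2\eta_j\cdot6\cdot2^{-j}\le\epsilon/4,$$
by (11). The multiplier of $\mathbf 1_S$ is the same for all $S$, so $\Phi'$ has pseudo-dimension at most $d$.

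**Step 3: Selecting a Detector.** Let $\rho=\min\{\pi\epsilon,\alpha\}/8$ and $\omega=\pi\epsilon/4$. By Lemma E.3, $C\alpha D/\rho^2$ fresh ID samples estimate $P\phi$ to within $\rho$, uniformly on $\Phi'$. This number is at most $Cn^\circ$, because $D\le D_0/\epsilon^2$. By Appendix B, $Cm^*$ wild samples estimate $W\phi$ to within $\omega$, uniformly on $\Phi'$.

Let $\beta=\alpha-\rho$. Apply the first case of (1) to each $\phi\in\Phi'$ with $\hat P\phi\le\beta$, and leave the others unchanged. No detector loses power, and all levels now lie in $[\alpha-2\rho,\alpha]$. Return the detector with the largest $\hat W$-average. As in (3), its power is within $(2\omega+2\rho)/\pi\le3\epsilon/4$ of the best in $\Phi'$. Together with Step 2, the excess miss rate is at most $\epsilon$. ∎

## Appendix E: Concentration Lemmas

Let $\mathcal F$ be a class of $[0,1]$-valued functions, and let $\hat\mu$ be the empirical measure of $k$ i.i.d. samples from $\mu$. The first two lemmas are quoted.

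**Lemma E.1** (Bartlett et al., 2005, Theorem 2.1, with its free parameter set to 1). *Suppose every $h\in\mathcal F$ has variance at most $s$. For any $t>0$, with probability at least $1-2e^{-t}$,*
$$\sup_{h\in\mathcal F}|\hat\mu h-\mu h|\le4\mathfrak R_k(\mathcal F,\mu)+\sqrt{2st/k}+4t/(3k).$$

**Lemma E.2** (Li et al., 2001). *Suppose $\mathcal F$ has pseudo-dimension at most $d$, and $\eta,\nu,\delta\in(0,\frac12]$. If $k\ge C(d\log\frac1\nu+\log\frac1\delta)/(\eta^2\nu)$, then with probability at least $1-\delta$,*
$$|\hat\mu h-\mu h|\le\eta(\hat\mu h+\mu h+\nu)\quad\text{for all }h\in\mathcal F.$$

**Lemma E.3.** *Suppose $\mathcal F$ has pseudo-dimension at most $d$, and $\mu h\le r$ for all $h\in\mathcal F$, where $0<r\le1/4$. Let $\omega\in(0,1]$ and $\delta\in(0,\frac12]$. If*
$$k\,\omega\log(1+\omega/r)\ge C\left(d\log\tfrac1r+\log\tfrac1\delta\right),$$
*then $\sup_{h\in\mathcal F}|\hat\mu h-\mu h|\le\omega$ with probability at least $1-\delta$.*

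*Proof.* Suppose first that $\omega\le1000r$. Since $\log(1+\omega/r)\le\omega/r$, Lemma E.2 applies with $\nu=r$ and $\eta=\omega/(6000r)$. It bounds the deviation by $3\eta r/(1-\eta)\le\omega$.

Now suppose $\omega>1000r$. A deviation larger than $\omega$ can occur only on the event $E$ that some $h$ has $\hat\mu h>\omega$. Put $s=k\omega/2$. Since $\log(1+\omega/r)\le2\log(1/r)$, the hypothesis gives $s\ge6d$ for $C$ large. Extend the sample to $N=\lceil s/r\rceil>k$ i.i.d. points, attach independent uniform variables $u_i$, and put $G_h=\{i\le N:u_i<h(x_i)\}$.

Condition on $x_1,\dots,x_k$ for which $E$ holds, and fix a witness $h$. The count $|G_h\cap[k]|$ has mean greater than $2s$. By the Chernoff bound, it is at least $s$ with probability at least $1-e^{-s/4}\ge3/4$. The count $|G_h\setminus[k]|$ has mean at most $s$. By Markov's inequality, it is at most $4s$ with probability at least $3/4$. Hence $\Pr(E)\le2\Pr(E')$, where $E'$ is the event that some $h$ satisfies
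$$|G_h\cap[k]|\ge\max\{s,|G_h|/5\}.$$

To bound $\Pr(E')$, condition on the $N$ pairs $(x_i,u_i)$ and permute them uniformly. Fix a set $G$ of pairs, and let $j=\lceil\max\{s,|G|/5\}\rceil$. The probability that at least $j$ of its elements fall in the first $k$ positions is at most
$$\binom{|G|}j\Big(\frac kN\Big)^j\le\Big(\frac{10er}\omega\Big)^j\le\Big(\frac r\omega\Big)^{s/2}.$$
By Sauer's lemma, the number of distinct sets $G_h$ is at most $(eN/d)^d\le r^{-d}(2es/d)^d\le r^{-d}e^{2s}$. Using $\log(\omega/r)>6.9$, we conclude that
$$\Pr(E)\le2\exp\Big(d\log\frac1r-\frac s5\log\frac\omega r\Big).$$
Since $\log(\omega/r)\ge\frac12\log(1+\omega/r)$, this is at most $\delta$ for $C$ large. ∎
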